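# The asymptotic price of a-posteriori certification in non-convex scenario optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Non-convex scenario optimization certifies a solution from the data that produced it, with no knowledge of their distribution. This paper determines how much is lost for lack of that knowledge. Let $1-\beta$ be the confidence and $\Lambda=\ln(1/\beta)$. Suppose that, unknown to the user, the solver has violation probability at most $v$, with confidence $1-\beta$, at all sample sizes between $N/2$ and $N$. For every permutation-invariant solver that returns feasible points, re-solving on random sub-samples gives a point that satisfies all $N$ scenarios, together with a distribution-free certificate. As $\beta\to0$, this certificate is at most $(1+o(1))\,v\Lambda/\ln\Lambda$ with probability $1-o(1)$, provided $Nv\ge2\ln\Lambda$ and $\ln\ln N\le\sqrt\Lambda$. Conversely, whenever $v\Lambda/\ln\Lambda\to0$, there are programs on which no method improves the leading constant while satisfying all scenarios and matching the solver's cost guarantee. If $k$ scenarios may be violated and an additive term $O(\Lambda/N)$ is allowed, the worst-case factor has order $1+\Lambda/(k+\ln\Lambda)$.**

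## I. INTRODUCTION

An Interval Predictor Model (IPM), [4], is identified by making it as thin as possible while it contains the observed data. When this program is convex, the number of parameters bounds in advance the probability that a new observation is missed, [5]. Campi, Garatti and Ramponi, [7], [8], removed convexity. They allow any solver that returns a feasible point, and they judge its output afterwards by the size of a *support set*, a sub-sample from which the solver reproduces that output. Their argument is of the sample compression type, [16]. Their message is that a judgment made after solving can replace prior knowledge, so that no validation data are needed.

Later work has sharpened the bounds. For solvers with a consistency property, the violation probability is bounded by the fraction of support scenarios plus a small margin, [6], [11], [12]; see also [18] on the tightness of such bounds. For non-degenerate problems it concentrates around that fraction, [10], and the message of [7] is fully confirmed. Non-convex programs, however, are often degenerate, and a reliable solver need not have small support sets, [3]. In Section IV, these certificates are at least of order $1/\ln N$ for a solution whose violation probability is $O(\ln N/N)$.

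This leaves open whether some other way of examining the data can replace prior knowledge for every program and solver. To make the question precise, consider an observer who knows the distribution and can guarantee, with confidence $1-\beta$, that the solver has violation probability at most $v$ at sample sizes between $N/2$ and $N$. A user who has only the data must return a feasible point and a certificate that is valid for all distributions. We show that, as $\beta\to0$, the user loses in the worst case the factor

$$
(1+o(1))\,\frac{\ln(1/\beta)}{\ln\ln(1/\beta)} . \tag{1}
$$

Write $\Lambda=\ln(1/\beta)$. One procedure attains (1) for every solver of the kind considered in [7], when $Nv\ge2\ln\Lambda$ and $\ln\ln N\le\sqrt\Lambda$. When the resulting certificate is small, no method has a better worst case, even with complete knowledge of the program and unlimited computation. We also allow the returned point to violate $k$ scenarios. A bounded worst-case factor turns out to require $k$ of order $\Lambda$, which is where ordinary validation achieves it.

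A factor of order $\Lambda$ is elementary: about $1/(10v)$ scenarios can be set aside, and they will probably all be satisfied. To reach (1), about $(\ln\Lambda)/v$ scenarios must be set aside. One attempt then rarely succeeds, and repeated attempts on the same data might all fail together. Theorem 1 shows that this is unlikely, whatever the solver. It is a converse to the principle of [7]: reliability forces many sub-samples to solve the full program. The converse in [9] is of a different kind, since it needs a distribution-free learner and produces a majority vote rather than a point of the program. Impossibility results for assessing generalization from training data appear in [14] and [17]. They concern overparameterized learning and black-box tests of average performance, and do not determine the factor studied here.

Our results are asymptotic in $\beta$, and the lower bounds are worst-case over programs. The procedure is tuned to identify the limit, which it approaches slowly. It is not meant to replace existing bounds when support sets are small. For solvers that break ties by a fixed rule, we locate the leading constant only between $1/2$ and $1$.

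Section II states the results, Section III proves them, and Section IV applies them to IPM identification.

## II. THE PRICE OF CERTIFICATION

Let $\delta^{(1)},\dots,\delta^{(N)}$, $N\ge3$, be independent scenarios with law $\mathsf P$ on a space $\Delta$. Given $\mathcal X\subseteq\mathbb R^d$, a cost $f$ and constraint sets $\mathcal X_\delta$, consider

$$
\mathrm{NCSP}_N:\quad \min_{x\in\mathcal X} f(x)\quad\text{subject to } x\in\mathcal X_{\delta^{(i)}},\ i=1,\dots,N .
$$

The violation probability of $x$ is $\mathsf V(x)=\mathsf P\{\delta: x\notin\mathcal X_\delta\}$. All sets and maps are taken to be measurable. Throughout, $0<\beta\le1/16$ and $\Lambda=\ln(1/\beta)$, so that $\ln\Lambda>1$. The solver $\mathcal A$ is subject to the requirements of [7].

*Assumption 1:* For each $n\le N$, $\mathcal A$ maps any list of $n$ scenarios to a point of $\mathcal X$ that satisfies those $n$ constraints and does not depend on their order. ■

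We write $x_n^*=\mathcal A(\delta^{(1)},\dots,\delta^{(n)})$. Neither optimality nor any relation between the outputs on different samples is assumed. We call $\mathcal A$ *exact* if it returns the first feasible point in a fixed total order of $\mathcal X$ along which $f$ is non-decreasing.

*Definition 1:* A *method* is a possibly randomized map from the sample to a point $\hat x\in\mathcal X$ and a certificate $\hat\varepsilon\in[0,1]$. It is *valid* if, for every $\mathsf P$, the probability that $\mathsf V(\hat x)>\hat\varepsilon$ is at most $\beta$. ■

The solution $x_N^*$, paired with the bound of [7], is a valid method. The next definition describes the benchmark.

*Definition 2:* A pair $(v,c)$, with $v\in(0,1]$, is an *a-priori guarantee* for $\mathcal A$ under $\mathsf P$ if

$$
\mathsf P^n\{\mathsf V(x_n^*)>v\ \text{ or }\ f(x_n^*)>c\}\le\beta\qquad\text{for all } N/2\le n\le N. \qquad ■
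$$

Such a guarantee may come from convexity, from VC theory, or from exact knowledge of $\mathsf P$. The level $c$ is included because a safe but expensive point may be trivial to certify.

There are $\binom Nm$ ways to delete $m$ scenarios from the sample. Let $q_m$ be the fraction of them for which $\mathcal A$, run on the remaining scenarios, returns a point that satisfies all $N$ constraints. For an exact solver, this happens precisely when the remaining scenarios form a support set.

*Theorem 1:* Let Assumption 1 hold. Let $\ell,h,s$ be positive integers, and put $p=(\ell+1)h$ and $m=\ell hs$. Suppose that $hsv\le1$, $ps\le N$, and $\mathsf P^{N-m}\{\mathsf V(x^*_{N-m})>v\}\le\gamma$. Then, for every $q\ge0$,

$$
\mathsf P^N\{q_m\le q\}\le\frac{e^{\ell+2}}{h}+2^p\gamma+(2p)^p q . \tag{2}
$$

■

Thus about $\ell/v$ scenarios can be deleted with a success frequency whose lower bound does not depend on $N$, the program or the solver. This suggests the following method. Set

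$$
\ell=\max\{1,\lfloor\ln\Lambda-4\ln\ln\Lambda\rfloor\},\qquad h=\max\{1,\lfloor\Lambda/\ln^3\Lambda\rfloor\},
$$

$p=(\ell+1)h$ and $M=h^2(2p)^p$. Let $\mathcal M$ be the set of integers $\ell h\lfloor(1+1/\ell)^i\rfloor$, $i=0,1,\dots$, that do not exceed $N/2$, and let $K=M|\mathcal M|$. An integer $k\ge0$ specifies how many scenarios may be violated; $k=0$ corresponds to $\mathrm{NCSP}_N$.

*Restart procedure*

1. For each $m\in\mathcal M$, draw $M$ subsets of $\{1,\dots,N\}$ of size $m$, uniformly and independently of each other and of the data.
2. For each subset, delete its scenarios, run $\mathcal A$ on the rest, and count the number $j$ of deleted scenarios that the output violates. Attach to the output the number $\varepsilon(m,j)$ that solves
$$
\sum_{i=0}^{j}\binom mi\varepsilon^i(1-\varepsilon)^{m-i}=\frac\beta K ,
$$
with $\varepsilon(m,m)=1$.
3. Add $x_N^*$ to these candidates and attach to it the number $1$. Among the candidates that violate at most $k$ scenarios, return one with the smallest attached number, together with that number.

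*Remark 1:* The procedure uses neither $v$ nor $c$. If $\mathcal A$ is exact and $k=0$, every admissible candidate equals $x_N^*$, so the certificate refers to the scenario solution itself. For other solvers, the returned point may differ from $x_N^*$. ■

The next two theorems are the main results.

*Theorem 2:* Under Assumption 1, the restart procedure is valid. Moreover, for each $\eta\in(0,1)$ there is $\beta_0>0$, depending only on $\eta$, with the following property. Let $\beta\le\beta_0$ and $\ln\ln N\le\sqrt\Lambda$. Then the procedure makes at most $\beta^{-\eta}$ calls to $\mathcal A$. If $(v,c)$ is an a-priori guarantee, then with probability at least $1-\eta$ we have $f(\hat x)\le c$,

$$
\hat\varepsilon\le(1+\eta)\max\Big\{\frac{\Lambda}{\ln\Lambda}\,v,\ \frac{2\Lambda}{N}\Big\}, \tag{3}
$$

and

$$
\hat\varepsilon\le\Big(4+\frac{18\Lambda}{k+\ln\Lambda}\Big)v+\frac{9\Lambda}{N}. \tag{4}
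$$

■

For the lower bound, put $D=\ln\Lambda+k\ln(e+2eNv/k)$, with $D=\ln\Lambda$ when $k=0$.

*Theorem 3:* For each $\eta\in(0,1)$ there is $\beta_0>0$, depending only on $\eta$, with the following property. For all $\beta\le\beta_0$, $N$, $v\in(0,1]$ and $k\ge0$, there exist a program with finite $\Delta$ and finite $\mathcal X\subset\mathbb R$, and a solver that satisfies Assumption 1 and always returns a global minimizer, such that every valid method admits a law $\mathsf P$ for which:

(i) $\mathsf V(x_n^*)\le v$ and $f(x_n^*)\le0$ almost surely, for every $n$;

(ii) with probability at least $1-\eta$, either $\hat x$ violates more than $k$ scenarios, or $f(\hat x)>0$, or

$$
\hat\varepsilon\ge1-e^{-\rho v},\qquad \rho=(1-\eta)\frac\Lambda D-\frac5\eta . \tag{5}
$$

The same statement holds with an exact solver if $\rho$ is replaced by $\rho/2$. ■

The method in Theorem 3 may be tailored to the program and to $v$. For $k=0$, bounds (3) and (5) agree to first order throughout the range $Nv\ge2\ln\Lambda$, $\ln\ln N\le\sqrt\Lambda$, $v\Lambda/\ln\Lambda\to0$.

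To summarize, fix $C\ge9$ and define the *price* $\pi(\beta,k)$ as the infimum of the numbers $R\ge1$ with the following property. For every $N$ with $\ln\ln N\le\sqrt\Lambda$, every program and every solver satisfying Assumption 1, there is a valid method that competes with all a-priori guarantees. That is, for every $\mathsf P$ and every guarantee $(v,c)$, with probability at least $1/2$ it violates at most $k$ scenarios and achieves

$$
f(\hat x)\le c,\qquad \hat\varepsilon\le Rv+C\Lambda/N .
$$

*Corollary 1:* As $\beta\to0$, $\pi(\beta,0)=(1+o(1))\Lambda/\ln\Lambda$. For all sufficiently small $\beta$ and all $k$, the ratio of $\pi(\beta,k)$ to $1+\Lambda/(k+\ln\Lambda)$ lies between two positive constants that depend only on $C$. ■

## III. PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1

Let $B=\{q_m\le q\}$. This event is invariant under permutations of the sample. Split the sample into a base $Z_0$ of $N-ps$ scenarios and $p$ blocks $Z_1,\dots,Z_p$ of $s$ scenarios each. Put $\omega=1/h+1/p$ and $B_p=B$. For $j=p-1,\dots,0$, define

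$$
B_j=\big\{(z_0,\dots,z_j):\ \mathsf P^s\{z:(z_0,\dots,z_j,z)\in B_{j+1}\}>\omega\big\}.
$$

By backward induction, $B_j$ is invariant under permutations of $z_1,\dots,z_j$. Let $b$ be the probability that $(Z_0,\dots,Z_h)\in B_h$. We first bound $\mathsf P^N\{B\}$ in terms of $b$, and then bound $b$.

*Step 1.* This step combines a count in the spirit of the sampling lemma, [13], with the alteration method, [2].

Call $T\subseteq\{1,\dots,p\}$ *marked* if $(Z_0,(Z_i)_{i\in T})\in B_{|T|}$. The full index set is marked exactly when $B$ occurs. Call a proper subset $T$ *critical* if $T$ is unmarked and $T\cup\{i\}$ is marked for every $i\notin T$.

Fix $T$ and condition on $Z_0$ and $(Z_i)_{i\in T}$. The events "$T\cup\{i\}$ is marked", $i\notin T$, are then independent. If $T$ is unmarked, each has probability at most $\omega$. So $T$ is critical with probability at most $\omega^{p-|T|}$, and the expected number of critical sets is at most

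$$
(1+\omega)^p\le e^{p/h+1}=e^{\ell+2}.
$$

Suppose that $B$ occurs and that there are at most $h$ critical sets. For each of them choose an index outside it, and extend the chosen indices to a set $T_0$ of size $h$. Then $T_0$ is marked. Indeed, otherwise a maximal unmarked superset of $T_0$ would be a proper subset, hence critical, whereas $T_0$ is contained in no critical set.

Markov's inequality and a union bound over the sets of size $h$ give

$$
\mathsf P^N\{B\}\le\frac{e^{\ell+2}}h+\binom ph\, b . \tag{6}
$$

*Step 2.* Let $x=\mathcal A(Z_0,\dots,Z_h)$, which is computed from $N-m$ scenarios. Let $F$ be the event that $x$ satisfies all $N$ constraints. With probability at least $b-\gamma$, we have both $(Z_0,\dots,Z_h)\in B_h$ and $\mathsf V(x)\le v$. On this event, a fresh block contains a scenario violated by $x$ with probability at most $sv\le1/h$.

Now reveal $Z_{h+1},\dots,Z_p$ in turn. Whenever $(Z_0,\dots,Z_j)\in B_j$, the next block leads into $B_{j+1}$ and contains no violated scenario with conditional probability at least $\omega-1/h=1/p$. Hence

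$$
b-\gamma\le p^{\,p}\,\mathsf P^N\{B\cap F\}.
$$

The solver, the event $B$ and the law $\mathsf P^N$ are permutation invariant. Therefore $\mathsf P^N\{B\cap F\}$ is unchanged if the last $m$ scenarios are replaced, as the deleted set, by any other $m$ scenarios. Averaging over these choices gives

$$
\mathsf P^N\{B\cap F\}=\mathsf E[q_m\mathbf 1_B]\le q .
$$

Thus $b\le\gamma+p^pq$. Substituting in (6) and using $\binom ph\le2^p$ proves (2). ■

### B. Proof of Theorem 2

*Validity.* This is the test-set bound, see [15], with a union bound. Fix one of the $K$ deleted sets and condition on the retained scenarios. The output $x$ is then fixed, and $j$ is binomial with parameters $m$ and $\mathsf V(x)$. If $\mathsf V(x)>\varepsilon(m,j)$, the distribution function of this binomial, evaluated at $j$, is at most $\beta/K$. That happens with probability at most $\beta/K$. So all attached numbers are correct bounds with probability at least $1-\beta$.

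*Preliminaries.* Below, $o(1)$ refers to $\beta\to0$ and is uniform in all other quantities. For small $\beta$,

$$
\ell=(1-o(1))\ln\Lambda,\qquad p\le\frac{\Lambda}{\ln^2\Lambda},\qquad \frac{e^{\ell+2}}h=O\Big(\frac1{\ln\Lambda}\Big).
$$

Also $\ln M\le2\ln\Lambda+\Lambda/\ln\Lambda$ and $|\mathcal M|\le1+2\ell\ln N$. Since $\ln\ln N\le\sqrt\Lambda$, we get $\ln(K+1)=o(\Lambda)$, which bounds the number of calls. Each candidate is computed from at least $N/2$ independent scenarios. Hence all candidates have cost at most $c$, except with probability $(K+1)\beta=o(1)$.

Put $\Lambda'=\Lambda+\ln(K+1)=(1+o(1))\Lambda$. Then

$$
\varepsilon(m,0)\le\frac{\Lambda'}m,\qquad \varepsilon(m,j)\le\frac{2(j+\Lambda')}m . \tag{7}
$$

The first inequality follows from $(1-\varepsilon)^m\le e^{-m\varepsilon}$. The second follows from the Chernoff bound $\exp(-(m\varepsilon-j)^2/(2m\varepsilon))$ on the binomial lower tail.

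Finally, $\ell h=o(\Lambda)$ and $\ell\to\infty$. So for every $m^*\in[\Lambda/2,N/2]$, the set $\mathcal M$ contains some $m\in[(1-o(1))m^*,m^*]$.

*Proof of (3).* We may assume that the maximum in (3) is less than $1$. Then $m^*=\min\{\ell/v,N/2\}\ge\Lambda/2$. Take the corresponding $m=\ell hs\in\mathcal M$. It satisfies $hsv\le1$ and $ps\le2m\le N$.

Apply Theorem 1 with $\gamma=\beta$ and $q=(2p)^{-p}/h$. If $q_m>q$, the $M$ attempts of size $m$ all fail with conditional probability at most $e^{-Mq}=e^{-h}$. So some attempt has $j=0$, except with probability

$$
\frac{e^{\ell+2}}h+2^p\beta+\frac1h+e^{-h}=o(1).
$$

In that case $\hat\varepsilon\le\Lambda'/m\le(1+o(1))\Lambda/m^*$, which gives (3).

*Proof of (4).* For $k<\ln\Lambda$, (4) follows from (3). Let $k\ge\ln\Lambda$, and assume that the right side of (4) is less than $1$. Then $m^*=\min\{k/(2v),N/2\}\ge\Lambda/2$. Consider one attempt of the corresponding size $m$.

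Except with probability $\beta$, its output has violation probability at most $v$. Then $j$ has conditional mean and variance at most $mv\le k/2$. By Chebyshev's inequality, $j\le\min\{k,\,2mv+\Lambda\}$ except with probability $2/k+1/\Lambda=o(1)$. On this event, (7) yields

$$
\hat\varepsilon\le4v+(4+o(1))\frac\Lambda{m^*}\le4v+\frac{9\Lambda v}k+\frac{9\Lambda}N .
$$

Since $1/k\le2/(k+\ln\Lambda)$, (4) follows. ■

### C. Proof of Theorem 3

We compare a null law with laws in which a feasible solution has been planted, a device familiar from random constraint satisfaction, [1]. The main task is to keep the solver reliable under every planted law at every sample size, although it cannot always tell which solution was planted.

Let $r=\lceil4/\eta\rceil$; for the statement on exact solvers, let $r=1$. Put

$$
G=\Big\lfloor\frac{(1-\eta/2)\Lambda}{rD}\Big\rfloor,\qquad L=Gr^2,\qquad \tau=\frac v{r+1},\qquad H=\frac{e^D}\Lambda .
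$$

If $G=0$, then $\rho\le0$, and a program with one always feasible point of cost $0$ proves the claim. Assume $G\ge1$, and set

$$
\lambda_0=\frac1{r^2}\Big(\frac{\eta}{2GH}\Big)^{1/r},\qquad Q=\max\{1,\lfloor\lambda_0e^{N\tau}\rfloor\},\qquad \lambda=Qe^{-N\tau}.
$$

We always have $\lambda\ge\lambda_0/2$, and $\lambda\le\lambda_0$ if $Q\ge2$.

*The program.* There are $L$ positions, divided into $G$ groups of $r^2$ positions. Each position holds $Q$ items. A scenario is a set of items, which it is said to *strike*. A decision is also a set of items, and it satisfies a scenario when none of its items is struck. The *excess* of a set of items is its cardinality minus the number of positions it meets. There are three kinds of decisions:

- *partial words*: sets with at most one item per position that meet at least $r^2-r+1$ positions in every group;
- *patches*: sets of excess $r$ contained in a single group;
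- the empty set.

The empty set has cost $1$ and all other decisions have cost $0$. Labelling the decisions by distinct numbers makes $\mathcal X$ a finite subset of $\mathbb R$.

*The solver.* Call an item *free* if no scenario in the solver's input strikes it.

1. If the free items of some group have excess at least $r$, take the first such group. Collect its free items in a fixed order, position by position, until the collected set has excess $r$. Return this patch.
2. Otherwise, take the free items that are the only free item at their position. Return this set if it is a partial word.
3. Otherwise, return the first feasible decision of minimal cost in a fixed list.

This solver satisfies Assumption 1 and returns a global minimizer. For $r=1$, a patch is a pair of items at one position, and a partial word meets every position. If no patch is feasible, at most one partial word is feasible. The solver is then exact, with the patches listed first in lexicographic order, the partial words next, and the empty set last.

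*The laws.* Under $\mathsf P_0$, each item is struck independently with probability $1-e^{-\tau}$. A *word* $w$ consists of one item at each position, so there are $Q^L$ words. Let $\mathsf P_w$ be $\mathsf P_0$ conditioned on striking no item of $w$. Under $\mathsf P_w$, the other items are still struck independently with probability $1-e^{-\tau}$.

*Step 1: every $\mathsf P_w$ satisfies (i).* The items of $w$ are almost surely free.

Suppose rule 1 applies. The returned patch contains all free items at each position it meets, except possibly at the last one. So it contains the item of $w$ at all but at most one of its positions. As its excess is $r$, it has at most $r+1$ items outside $w$. Its violation probability is at most $(r+1)\tau=v$.

Suppose rule 1 does not apply. Then each group has at most $r-1$ positions with two or more free items. Rule 2 returns a partial word contained in $w$, whose violation probability is $0$. In both cases the cost is $0$.

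*Step 2: at sample size $N$, patches are unavailable.* Let $E_w$ be the event that every set of $r$ items that lies in one group and is disjoint from $w$ is met by more than $k$ of the $N$ scenarios. Every patch contains such a set. So on $E_w$ every patch violates more than $k$ scenarios.

If $Q=1$, then $E_w$ is certain. Let $Q\ge2$. A given set of this kind is met by at most $k$ scenarios with probability

$$
e^{-r\tau N}\sum_{j\le k}\binom Nj(e^{r\tau}-1)^j\ \le\ e^{-r\tau N}\sum_{j\le k}\frac{(2Nv)^j}{j!}\ \le\ e^{-r\tau N}H .
$$

Here we used $r\tau\le v\le1$ and, for $k\ge1$, the inequality $(2Nv)^j\le k^j(1+2Nv/k)^k$. There are at most $G(r^2Q)^r$ such sets. Hence

$$
\mathsf P_w^N\{E_w^c\}\le G(r^2\lambda)^rH\le\eta/2 . \tag{8}
$$

*Step 3: partial words cannot be certified.* Under $\mathsf P_0$, every partial word has violation probability at least

$$
u=1-\exp\big(-\tau G(r^2-r+1)\big).
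$$

Let $F$ be the event that the method returns a partial word with $\hat\varepsilon<u$. Probabilities of this event include the method's own randomization. Validity gives $\mathsf P_0^N\{F\}\le\beta$.

Let $A_w$ be the event that all items of $w$ are free in the full sample. Then $\mathsf P_0^N\{A_w\}=e^{-\tau LN}$, and $\mathsf P_w^N$ is $\mathsf P_0^N$ conditioned on $A_w$.

On $A_w\cap E_w$, at most $(r-1)G\le L$ free items lie outside $w$. A word made of free items is determined by which of them it uses. So a sample belongs to at most $2^L$ of the events $A_w\cap E_w$. It follows that

$$
\frac1{Q^L}\sum_w\mathsf P_w^N\{F\cap E_w\}
=\lambda^{-L}\sum_w\mathsf P_0^N\{F\cap A_w\cap E_w\}
\le\Big(\frac4{\lambda_0}\Big)^{L}\beta . \tag{9}
$$

Put $c_\eta=r\ln(4r^2)+\ln(2/\eta)$. Since $G\le\Lambda$, we have $r\ln(4/\lambda_0)\le D+c_\eta$. Using also $D\ge\ln\Lambda$,

$$
L\ln\frac4{\lambda_0}\le rG(D+c_\eta)\le\Big(1-\frac\eta2\Big)\Big(1+\frac{c_\eta}{\ln\Lambda}\Big)\Lambda\le\Lambda-\ln\frac2\eta ,
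$$

once $\beta$ is below a threshold that depends only on $\eta$. The right side of (9) is then at most $\eta/2$, so some word $w$ has $\mathsf P_w^N\{F\cap E_w\}\le\eta/2$.

Take $\mathsf P=\mathsf P_w$. By (8), the event $E_w\setminus F$ has probability at least $1-\eta$. On this event, a returned point of cost $0$ with at most $k$ violations is a partial word, and its certificate is at least $u$.

*Step 4: the size of $u$.* For $r=\lceil4/\eta\rceil$ we have $2/r\le\eta/2$ and $r\le5/\eta$. Therefore

$$
\tau G(r^2-r+1)\ge v(r-2)G\ge v\Big[\Big(1-\frac\eta2\Big)^2\frac\Lambda D-r\Big]\ge\rho v .
$$

For $r=1$, the left side equals $vG/2\ge\rho v/2$. This proves both statements. ■

### D. Proof of Corollary 1

The upper bounds follow from (3) and (4). For the lower bounds we use Theorem 3 with $\eta<1/2$. The event in (ii) then intersects the event in the definition of the price, so every admissible $R$ satisfies

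$$
Rv+C\Lambda/N\ge1-e^{-\rho v}. \tag{10}
$$

For $k=0$, take $v=\Lambda^{-2}$ and $N=\lceil\Lambda^4\rceil$. Then (10) gives $R\ge(1-\eta-o(1))\Lambda/\ln\Lambda$, and $\eta$ is arbitrary.

For general $k$, put $t=k+\ln\Lambda$. Choose $a\ge1$, depending only on $C$, so that $g=1+\ln(3a)$ satisfies $a\ge8Cg$. We show that $R\ge\Lambda/(80gt)$, which suffices because $R\ge1$. We may thus assume $\Lambda\ge80gt$.

Take $\eta=1/4$, $N=\lceil\Lambda^2\rceil$ and $v=at/N$, which is at most $1$ for small $\beta$. From $k\ln(et/k)\le t$ we get

$$
D\le\ln\Lambda+k\ln(3a)+t\le gt .
$$

Hence $\rho\ge3\Lambda/(4gt)-20\ge\Lambda/(2gt)$. The number $z=v\Lambda/(2gt)=a\Lambda/(2gN)$ is at most $1$ for small $\beta$, so $1-e^{-\rho v}\ge z/2$. The choice of $a$ gives $C\Lambda/N\le z/4$. By (10), $Rv\ge z/4$, that is, $R\ge\Lambda/(8gt)$. ■

## IV. EXAMPLES

Consider an IPM whose central line is a sinusoid with tunable frequency, a case of the model classes proposed in [7]:

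$$
\min_{\nu,\,\xi}\ \xi\quad\text{subject to } |y(i)-\sin(\nu u(i))|\le\xi,\quad i=1,\dots,N. \tag{11}
$$

Let the frequency $\nu$ range over rationally independent numbers $\nu_1,\dots,\nu_J$. Let the half-width $\xi$ range over the values $\xi_j=j/(J+1)$, $j=1,\dots,J$, and write $\xi_0=0$.

Program (11) can reproduce any program with finitely many scenarios and $J$ decisions, listed in order of preference, the last of which is always feasible. By Kronecker's theorem, the curve $u\mapsto(\sin\nu_1u,\dots,\sin\nu_Ju)$ is dense in $[-1,1]^J$. We can therefore assign distinct data points $(u_\delta,0)$ to the scenarios $\delta$ so that

$$
\sin(\nu_ju_\delta)\in
\begin{cases}
(\xi_{j-1},\xi_j)&\text{if decision } j \text{ satisfies }\delta,\\
(\xi_J,1)&\text{otherwise.}
\end{cases}
$$

For $i\ge j$, the IPM $(\nu_j,\xi_i)$ misses exactly the scenarios that decision $j$ violates. For $i<j$, it misses all of them. The thinnest IPM that contains the data is thus $(\nu_j,\xi_j)$, where $j$ is the first feasible decision. Both examples below are therefore instances of (11).

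The first example shows what is gained over support-set sizes; it is a finite version of a program in [3]. Let $\delta$ be uniform on $\{1,\dots,n\}$, and minimize $x\in\{1,\dots,n+1\}$ subject to $x\ne\delta^{(i)}$. Every decision has violation probability at most $v=1/n$. Take $N=\lceil n\ln n\rceil$ and $\beta=1/N$.

A given value is missing from the sample with probability at most $1/n$. So $x_N^*>n/10$ with probability at least $9/10$. Every support set must contain all values below $x_N^*$, and the fraction of support scenarios is then at least of order $1/\ln N$. The certificates based on this fraction are no smaller in order. By Theorem 2 and Remark 1, the restart procedure certifies the same solution at level $O(\ln^2N/N)$, with probability tending to one.

The second example shows that the obstruction is already present at customary confidence levels. Use the construction of Section III-C with $r=1$ and $k=0$, so that the solver is exact, but choose $L=G=6$. Take $N$, $v$ and $Q$ with $e^{Nv/2}=7Q$, so that $\lambda=1/7$. Step 1 is unchanged. The event $E_w$ now says that no item outside $w$ is free, and

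$$
\mathsf P_w^N\{E_w\}=\Big(1-\frac1{7Q}\Big)^{6(Q-1)}\ge e^{-6/7}>0.42 .
$$

The events $A_w\cap E_w$ are disjoint, so the average in (9) is at most $7^6\beta$. For $\beta=10^{-6}$, the value used in [7], this is less than $0.12$.

Hence, for every valid certificate of the thinnest IPM, there is a law under which that IPM has violation probability at most $v$ almost surely, at all sample sizes, while the certificate is at least $1-e^{-3v}$ with probability above $0.3$. With $L=10$, $\lambda=1/12$ and $\beta=10^{-12}$, the same computation gives $1-e^{-5v}$ with probability above $0.37$.
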